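\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\cL}{\mathcal L}
\newcommand{\p}{\partial}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}

\title{Identifying the Hidden Factors of a Semimartingale\\ from One Flow of Marginal Laws}
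\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of diffusions shares finitely many hidden factors, which act upon
its drift and volatility through unknown state-dependent loadings. It is observed
only through its marginal laws, along one realisation of the factors.
Mare\v{c}ek, Biffis, Langbridge and Shorten posed the problem of identifying a
drift of this kind, and showed that the marginal means cannot separate the
dynamics of the individual from those of the factor. We ask what the whole
marginals determine, when a competing model may have any finite number of factors
and arbitrary continuous loadings. On the line the answer is a classification.
For analytic Lipschitz coefficients and rough factors, such as the scalar output
of a linear system driven by noise, the marginals over an arbitrarily short window
determine the drift and the volatility there, from every initial law, unless the
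model is Ornstein--Uhlenbeck after a change of variable. When the factors act upon
the drift alone, the exceptions are exactly the Ornstein--Uhlenbeck models with
Gaussian marginals. In any dimension, identification follows from a bracket
condition on the coefficients. A single factor meets it generically, and meets it
for an explicit class of sigmoidal networks, so that the rotational part of the
drift and the full diffusion matrix are recovered even from a population started
at equilibrium. The proofs turn any competing model into a polynomial identity
among moments, which roughness propagates along the Lie algebra of the
generators.
\end{abstract}

The marginal laws of a continuous semimartingale do not determine its
characteristics. They see at most a Markovian projection \citep{Gyongy1986}. Even
among Markov diffusions, one may add to the drift any field whose product with the
current density is divergence-free, or alter the volatility and compensate in the
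drift. Identification therefore needs a restriction. The usual ones are that the
drift be a gradient and the volatility known, or that the coefficients not depend
upon time.

Neither suits a population exposed to common shocks. For that situation
\citet{Marecek2026} propose a drift $\varphi(x)^\top Hz_t$, in which $\varphi$ is
a given basis and $z$ is the hidden state of a linear system shared by all
individuals. They show that their block-coordinate estimator depends upon the data
through the marginal means alone, and that in their affine model the means are
unchanged when a pole of the hidden system is exchanged with the rate of mean
reversion of the individual. Their rate for the latent model accordingly concerns
the distance to an identified set. They observe that information within the
marginals might remove the ambiguity. Do the marginals, then, identify the model?

We show that they do, and within a much larger class. The basis, the number of
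factors and the volatility may all be unknown. A competing model need only have
coefficients of \emph{finite rank}, that is, finite sums of products of a function
of time and a function of the state. Of the true factors we ask that they be
rough, a property of the single realised path. The main result,
Theorem~\ref{thm:line}, concerns a real-valued process, as in their paper. It
states that the Ornstein--Uhlenbeck model, whose discrete version generates their
experiments, is the \emph{only} analytic Lipschitz model for which identification
can fail. Section~\ref{sec:dim} treats several dimensions,
Section~\ref{sec:mech} explains the mechanism, and Section~\ref{sec:cons} draws
the consequences for the hidden system and for estimation. We work in continuous
time throughout. Proofs are in the appendices.

\paragraph{Related work.}
The invisibility of rotation in snapshot data is discussed by
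\citet{Weinreb2018}. \citet{Lavenant2024} identify a time-dependent gradient drift
when the diffusivity is known. For autonomous equations, \citet{Guan2026a} treat
linear drifts with additive noise, and \citet{Guan2026b} show that a gradient
drift and a constant diffusivity are identified exactly when the flow is not
stationary. \citet{Nguyen2026} give a rank condition on the observed scores for an
autonomous drift with known diffusion. The closest result is that of
\citet{YuLi2026}, who identify an autonomous drift and diffusion matrix, among
autonomous competitors, for a comeagre set of initial densities. Here both the
truth and its competitors vary in time in an unobserved way, and the conclusions
hold for every initial law.

Several of our tools are borrowed. That a rough signal forces its coefficient in a
vanishing sum to vanish is the principle of the lemma of \citet{Norris1986}, made
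pathwise by \citet{FrizShekhar2013}. Perturbation at a point of maximal rank comes
from the theory of locally linearly dependent operators
\citep{Amitsur1965,BresarSemrl1999}. Lie algebras were used to decide whether a
stochastic evolution stays finite-dimensional in filtering
\citep{HazewinkelMarcus1982} and for forward rates, where affine models are again
the exceptions \citep{BjorkSvensson2001,FilipovicTeichmann2003}. Our examples of
non-identification are instances of the construction of \citet{Brigo2000}.

\section{Setting}\label{sec:setting}

Let $L_j=\frac12a_j(x):\nabla^2+b_j(x)\cdot\nabla$, $j=0,\ldots,r$, be operators
on $\R^n$, let $f:[0,T]\to\R^r$, and put
\begin{equation}\label{eq:model}
\cL_t=L_0+\sum_{j=1}^rf_j(t)\,L_j=\tfrac12a(t,x):\nabla^2+b(t,x)\cdot\nabla .
\end{equation}
We call $f$ the \emph{factor} and $L_1,\ldots,L_r$ the \emph{loadings}.

\begin{assumption}[The true model]\label{ass:truth}
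The $a_j$ and $b_j$ are of class $C^\infty$, $f$ is continuous, and $a(t,x)$ is
positive definite for all $(t,x)$. The process $X$ is a weak solution on $[0,T]$
of $dX_t=b(t,X_t)\,dt+a(t,X_t)^{1/2}\,dW_t$, and $\mu_t$ is the law of $X_t$.
\end{assumption}

This assumption is in force throughout. The initial law $\mu_0$ is arbitrary. A
random factor, independent of $(X_0,W)$, is handled by conditioning upon it; then
$\mu_t$ is the cross-sectional law of a population which shares one realisation of
$f$. By It\^o's formula,
\begin{equation}\label{eq:forward}
\mu_t(\phi)-\mu_s(\phi)=\int_s^t\mu_u(\cL_u\phi)\,du
\end{equation}
for every smooth $\phi$ whose gradient has compact support. The flow is observed
on a window $J=[t_0,t_1)$, where $0<t_0<t_1<T$ are arbitrary.

\begin{definition}[Rivals and identification]
A \emph{rival} is a family $\cL'_t=L'_0+\sum_{j=1}^{r'}f'_j(t)L'_j$ which
satisfies \eqref{eq:forward}, with the same $(\mu_t)$, for $s,t\in J$. Here $r'$
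is any finite number, the $L'_j=\frac12a'_j:\nabla^2+b'_j\cdot\nabla$ have
continuous coefficients, and $f'$ is bounded and right-continuous. The model is
\emph{identified} if every rival has $\cL'_t=\cL_t$ for all $t\in J$.
\end{definition}

Every diffusion with finitely many factors and the observed marginals furnishes a
rival. In an identified model the marginals thus determine the predictable drift
and the quadratic variation. They also determine the least number of factors, the
span of the loadings, and the factor path up to an affine change of coordinates.

\begin{definition}[Roughness]\label{def:rough}
The factor is \emph{rough} if $f\in C^k$ for some $k\ge0$ and if, on every
interval, the only relation $g_0+\sum_jg_jf_j=0$ with
$g_0,\ldots,g_r\in C^{k+1}$ is the trivial one.
\end{definition}

A scalar factor is rough when it is $C^k$ and on no interval $C^{k+1}$. An example
is $f=c^\top z$ with $\dot z=Az+Bu$, when the transfer function is non-zero and
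the scalar input $u$ is continuous and nowhere $C^1$. For vector factors we have
the following.

\begin{lemma}\label{lem:ito}
If $f^{(k)}$ is a continuous semimartingale with covariation $\int c_t\,dt$, and
$c_t$ is positive definite, then $f$ is almost surely rough. This covers $f=Hz$
with $dz=Az\,dt+B\,dW^0$, where $W^0$ is a Brownian motion, whenever the first
non-zero Markov parameter $HA^kB$ has rank $r$.
\end{lemma}

The exceptional null set depends upon the factor alone, so a rival may be chosen
after the data are seen.

We use the following interior regularity for \eqref{eq:forward} under
Assumption~\ref{ass:truth}. For $0<t<T$ the law $\mu_t$ has a strictly positive
density $\rho_t$ \citep[Ch.~6 and~8]{BKRS2015}, and differentiation of the
equation in $x$ shows that $t\mapsto\rho_t$ is continuous into $C^\infty(\R^n)$.
If the $a_j$ and $b_j$ are real-analytic, so is each $\rho_t$; this needs no
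regularity in time \citep[Lemma~3 and Remark~5]{EMZ2017}.

Finally, $\g$ denotes the Lie algebra of differential operators generated by
$L_0,\ldots,L_r$, and $E^*$ the formal transpose of $E$. The model is
\emph{affine} if every $a_j$ is constant and every $b_j$ is affine. Given the
factor, $X$ is then an Ornstein--Uhlenbeck process with time-dependent
coefficients.

\section{The line: a classification}\label{sec:line}

Identification is unaffected by a smooth change of the state variable. We may
therefore state the theorem in the Lamperti coordinate, in which $a_0=1$. The
observer is not told this coordinate, and rivals are not normalised.

\begin{theorem}[Only the Ornstein--Uhlenbeck model escapes identification]
\label{thm:line}
Let $n=1$ and let $f$ be rough. Suppose that $a_0=1$ and that the first factor
acts upon the drift alone: $a_1=0$ and $b_1\not\equiv0$. Let all the coefficients
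be real-analytic, the $a_j$ bounded and the $b_j$ Lipschitz.
\begin{enumerate}[label=\textup{(\roman*)},topsep=2pt,itemsep=1pt]
\item If the model is not affine, it is identified for every initial law.
\item If it is affine and $\mu_0$ is Gaussian or a point mass, it is not
identified.
\item If it is affine with $a_1=\cdots=a_r=0$, and $\mu_0$ is neither Gaussian nor
a point mass, then every rival whose volatility does not depend upon time
coincides with it.
\end{enumerate}
\end{theorem}

Consider in particular the models in which the factors act upon the drift only,
the volatility being an unknown function of the state. Under the hypotheses of the
theorem, identification within that class fails \emph{if and only if} the model is
affine and its marginals are Gaussian.

\begin{remark}[The exception, and the exchange of poles]\label{rem:poles}
For any positive smooth density $\rho_t$ and smooth $\alpha$, the transpose of
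$\alpha\,\p^2+(\alpha'+\alpha\,\p_x\log\rho_t)\,\p$ annihilates $\rho_t$. Adding
this operator to $\cL_t$ leaves \eqref{eq:forward} intact, and the only question
is whether the sum has finite rank. If $\mu_t=N(m_t,v_t)$ it does, and a constant
$\alpha=\kappa/2>0$ gives the diffusion
\begin{equation}\label{eq:gauss}
a'(t,x)=a(t,x)+\kappa,\qquad b'(t,x)=b(t,x)-\frac{\kappa\,(x-m_t)}{2v_t}.
\end{equation}
Now let $a=1$, $b(t,x)=\beta x+f(t)$ and $\dot f=\varrho f+u$, with
$\beta,\varrho<0$ and the stationary variance $v=-1/(2\beta)$. The choice
$\kappa=2v(\beta-\varrho)$ gives $a'=\varrho/\beta$ and
$b'(t,x)=\varrho x+f'(t)$, where $f'=f+(\beta-\varrho)m$ solves
$\dot f'=\beta f'+u$. This is the exchange of poles of
\citet[Remark~2.2]{Marecek2026}. For this model it preserves the entire marginals,
and not only their means.
\end{remark}

\begin{remark}[On the hypotheses]\label{rem:hyp}
\textup{(a)} Some irregularity of $f$ is needed: if $f$ is constant and $\mu_0$ is
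invariant, then $2\cL$ is a rival.
\textup{(b)} Several factors must be rough jointly. In the last example, add the
operator with $\alpha=e^{-x^2}$. The result is a non-affine model with factors
$(f,m)$ and with the flow of an affine one. Each of $f$ and $m$ may be rough, but
the pair is not.
\textup{(c)} Some condition at the ends of the state space is needed. On
$(0,\infty)$ the operator $\frac12x\p^2+(1+f(t)x)\p$ preserves the Gamma laws of
shape $2$, the scale obeying $\dot\theta=\frac12+f\theta$. Any positive multiple
of $\frac12x\p^2+(1-x/2\theta_t)\p$ may be added to it.
\textup{(d)} Jumps cannot be admitted without restriction. If $a=1$, every $b_j$
is odd and $\mu_0$ is symmetric, then jumps $x\mapsto-x$ at a constant rate leave
the marginals unchanged.
\end{remark}

\section{Several dimensions}\label{sec:dim}

For $n\ge2$ a factor may leave part of the system undisturbed, and a condition is
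needed to exclude this. A linear space of differential operators satisfies
\textup{(H)} at a point $x$ if the following holds.
\begin{itemize}[leftmargin=2.6em,topsep=3pt]
\item[\textup{(H)}] For every $k$ and every smooth vector field $U$, the space
contains an operator $E$ of order at most two such that the coefficients of
$E-U\cdot\nabla$ have zero $k$-jet at $x$.
\end{itemize}
For $\g$ this is a condition on the coefficients. It involves neither the initial
law nor the solution.

\begin{theorem}[A bracket condition]\label{thm:bracket}
If $f$ is rough and $\g$ satisfies \textup{(H)} at a dense set of points, then the
model is identified for every initial law.
\end{theorem}

Analyticity is not required here. Say that a property holds for \emph{generic}
$b_j$ if it holds on a residual subset of $b^*+C_b^\infty(\R^n;\R^n)$, for any
smooth field $b^*$.

\begin{theorem}[One factor is generically enough]\label{thm:generic}
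\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},topsep=2pt,itemsep=1pt]
\item Let $L_1=V\cdot\nabla$ with $V\ne0$ on a dense set, let $j\ne1$, and fix
$a_j$. For generic $b_j$ the model is identified, whatever the remaining
coefficients, the rough factor and the initial law may be.
\item Let $\cL_t=L_0+V_{z_t}\cdot\nabla$, where $z\mapsto V_z$ is a linear map
from $\R^d$ to smooth vector fields and $\dot z=Az+Bu$ with a scalar input. Suppose
that some field in the sequence $V_B,V_{AB},V_{A^2B},\ldots$ is non-zero, and that
the first such field is non-zero on a dense set. Fix $a_0$. For generic $b_0$ the
model is identified for every initial state, every initial law and every
continuous, nowhere $C^1$ input $u$.
\end{enumerate}
\end{theorem}

Part (i) with $j=0$ concerns a single factor. With $j=2$ it says that two factors,
one of them with a generic loading, identify \emph{every} baseline diffusion
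$L_0$. Part (ii) is the continuous-time form of the general model of
\citet{Marecek2026}, whose state is not rough when $d\ge2$. The condition can also
be checked by hand, as the next result shows for a drift which is in general not a
gradient.

\begin{corollary}[Sigmoidal networks]\label{cor:network}
Let $n\ge2$, let $f$ be scalar and rough, and let
\[
dX_t=\bigl(\Gamma X_t+\Lambda\tanh(X_t)+v\,f(t)\bigr)\,dt+\sigma\,dW_t,
\]
with $\tanh$ applied coordinatewise. Suppose that the matrices $\sigma$ and
$\Lambda$ are invertible and that no entry of $\Lambda$ or of $v$ is zero. Then
the model is identified for every matrix $\Gamma$ and every initial law.
\end{corollary}

The classification of Section~\ref{sec:line} extends to every dimension when the
factors move the whole affine part of the drift. This is the analogue of the basis
$\varphi(x)=(1,x)^\top$ with both intercept and slope modulated.

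\begin{theorem}[Affine loadings]\label{thm:affine}
Let $f$ be rough and the coefficients real-analytic, and suppose that $\g$
contains every affine vector field. Then the model is identified for every initial
law if and only if it is not affine.
\end{theorem}

\section{Polynomial identities along the flow}\label{sec:mech}

Let $\mathcal A$ be the algebra of polynomials in the functionals
$\ell_h(\rho)=\inner h\rho$, where $\rho\in C^\infty(\R^n)$ and $h$ is a
distribution of compact support. For a differential operator $E$ with smooth
coefficients, let $\delta_EP(\rho)$ be the derivative of $P\in\mathcal A$ at $\rho$
in the direction $E^*\rho$. Then $\delta_E$ is the derivation of $\mathcal A$ with
$\delta_E\ell_h=\ell_{Eh}$, and $[\delta_E,\delta_F]=\delta_{[E,F]}$. We call $E$
\emph{tangent at $t$} if $\delta_EP(\rho_t)=0$ whenever $P\in\mathcal A$ and
$P(\rho_s)=0$ for all $s$ near $t$.

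\begin{lemma}\label{lem:tangent}
If $f$ is rough, every element of $\g$ is tangent at every $t\in(0,T)$.
\end{lemma}

A single curve of densities thus has a whole Lie algebra of tangent directions, as
far as polynomial identities are concerned. A rival supplies such identities,
because its unknown factors can be eliminated by taking determinants.

\begin{proposition}[What a rival implies]\label{prop:rival}
If the model is not identified, there are a time $t$, a non-zero operator
$D=\alpha:\nabla^2+\beta\cdot\nabla$ with continuous coefficients, and a
finite-dimensional space $\mathcal W$ of distributions, such that $D^*\rho_t=0$
and $D^*E^*\rho_t\in\mathcal W$ for every $E$ tangent at $t$.
\end{proposition}

Each identification theorem is proved by showing that the functions $E^*\rho_t$
are too numerous for this. On the line $D^*$ has a kernel of dimension at most two
among analytic functions, so that Theorem~\ref{thm:line}(i) reduces to the
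following statement.

\begin{proposition}[Finite-dimensional orbits]\label{prop:orbit}
Let the coefficients be as in Theorem~\ref{thm:line}, and let $\rho$ be positive,
integrable and real-analytic on $\R$. If $\{E^*\rho:E\in\g\}$ has finite
dimension, the model is affine.
\end{proposition}

The proof (Appendix~\ref{app:line}) straightens the first loading and shows that
the coefficients become exponential polynomials. Unless the model is affine, their
brackets then produce operators $e^{\lambda y}p(\p)$ of unbounded order with a
common $\lambda$. No such operator can annihilate an integrable density.

\section{The hidden system, and estimation}\label{sec:cons}

\begin{corollary}[The transfer function]\label{cor:transfer}
Let $\cL_t=L_0+V_{z_t}\cdot\nabla$ with $\dot z=Az+Bu$, where $u$ is scalar,
continuous and nowhere $C^1$. Suppose that the model is identified, or that
Theorem~\ref{thm:line}\textup{(iii)} applies. Then every model of this form with
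the same input and the same marginals on $J$ has the same transfer function
$\zeta\mapsto V_{(\zeta I-A)^{-1}B}$.
\end{corollary}

The minimal realisation of the hidden system is then unique up to similarity
\citep{HoKalman1966}. In particular its poles are determined.

Identification also yields a consistent estimator on a fixed horizon. Suppose that
at each date $\tau\in J\cap\Delta\mathbb Z$ we observe the empirical law
$\hat\mu_\tau$ of $M$ independent draws from $\mu_\tau$, with any dependence
between dates. Choose a sequence $\psi_l(t,x)=\chi_l(t)\phi_l(x)$, with $\chi_l$
smooth and compactly supported in the interior of $J$ and $\phi_l$ as in
\eqref{eq:forward}, which is dense enough to determine that equation. Put
\[
Q(\cL')=\sum_{l\ge1}2^{-l}\min\Bigl\{1,\,
\Bigl|\Delta\sum_\tau\hat\mu_\tau\bigl(\p_t\psi_l+\cL'_\tau\psi_l\bigr)\Bigr|\Bigr\}.
\]
Let $\mathcal C$ be a set of finite-factor families with continuous factors,
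compact for locally uniform convergence of the coefficients on $J\times\R^n$. A
bound on the number of factors, with bounded equicontinuous factors and loadings,
gives such a set.

\begin{corollary}[Consistency]\label{cor:consistent}
If $\cL\in\mathcal C$ is identified, any minimiser of $Q$ over $\mathcal C$
converges to $\cL$ in probability as $M\to\infty$ and $\Delta\to0$.
\end{corollary}

\section{Conclusion}

Hidden common factors add unknowns, but they also move the population, and when
they are rough the second effect prevails. One short stretch of one marginal flow
then determines the drift and the volatility among all models of finite rank. On
the line the Ornstein--Uhlenbeck model is the only analytic Lipschitz exception.
In higher dimensions we have a sufficient condition which holds generically, and a
classification for affine loadings; a classification for arbitrary loadings
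remains open. The arguments give no rate of convergence, and they do not address
observation at a fixed mesh.

\appendix

\section{Proofs: roughness and rivals}\label{app:mech}

\paragraph{Proof of Lemma~\ref{lem:ito}.}
Fix a sequence of partitions with vanishing mesh along which the discrete
covariations of $f^{(k)}$ converge uniformly to $\int c_t\,dt$ almost surely, and
work on that event. Suppose that $g_0+g\cdot f=0$ on an interval, with $g_0$ and
$g$ of class $C^{k+1}$. Differentiating $k$ times shows that $g\cdot f^{(k)}$ is
$C^1$, so its quadratic variation along the partitions is zero. Since $g$ is
$C^1$, that quadratic variation equals $\int g^\top c_t\,g\,dt$. Hence $g=0$, and
then $g_0=0$. For the linear system, $f^{(k)}=HA^kz$ and
$c_t=(HA^kB)(HA^kB)^\top$. \qed

\paragraph{Proof of Lemma~\ref{lem:tangent}.}
The equation $\p_t\rho_t=\cL_t^*\rho_t$ holds in $C^\infty(\R^n)$. For
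$P\in\mathcal A$ it gives
\begin{equation}\label{eq:chain}
\frac{d}{dt}P(\rho_t)=\delta_{L_0}P(\rho_t)+\sum_{j=1}^rf_j(t)\,\delta_{L_j}P(\rho_t).
\end{equation}
Each $\delta_{L_j}P$ is again in $\mathcal A$, and $f\in C^k$. By induction on the
order of differentiability, $t\mapsto P(\rho_t)$ is $C^{k+1}$ for every
$P\in\mathcal A$. Let $\mathcal I$ be the set of those $P$ which vanish along the
flow on a given open interval. For $P\in\mathcal I$, equation \eqref{eq:chain} is a
relation as in Definition~\ref{def:rough}, so that $\delta_{L_j}P\in\mathcal I$ for
$j=0,\ldots,r$. As $E\mapsto\delta_E$ preserves brackets,
$\delta_E\mathcal I\subseteq\mathcal I$ for all $E\in\g$. \qed

\paragraph{Proof of Proposition~\ref{prop:rival}.}
Let $\cL'\ne\cL$ be a rival. Subtracting the two forward equations and
differentiating from the right gives
\begin{equation}\label{eq:null}
\mu_s\bigl((\cL'_s-\cL_s)\phi\bigr)=0\qquad(s\in J)
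\end{equation}
for every $\phi$ as in \eqref{eq:forward}. The operators $\cL'_s-\cL_s$ lie in the
finite-dimensional span $\mathcal D$ of all the $L_j$ and $L'_j$. By
right-continuity they are non-zero on some open interval. In that interval choose
$t$ to maximise the rank of the map $F\mapsto F^*\rho_t$ on $\mathcal D$, and call
this rank $m$. Put $D=D_0=\cL'_t-\cL_t$, so that $D^*\rho_t=0$.

Choose $D_1,\ldots,D_m\in\mathcal D$ and $\phi_1,\ldots,\phi_m\in C_c^\infty$ such
that the matrix $(\inner{D_i\phi_l}{\rho_t})_{1\le i,l\le m}$ is invertible. For an
arbitrary $\phi_0\in C_c^\infty$ define
\[
P(\rho)=\det\bigl(\inner{D_i\phi_l}{\rho}\bigr)_{0\le i,l\le m}
=\sum_{i=0}^mC_i(\rho)\,\inner{D_i\phi_0}{\rho},
\]
where the cofactors $C_i\in\mathcal A$ do not depend upon $\phi_0$. By the
maximality of $m$, $P(\rho_s)=0$ for all $s$ near $t$. We have $C_0(\rho_t)\ne0$.
For $i\ge1$ we have $C_i(\rho_t)=0$, because the row $i=0$ of the matrix vanishes
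at $\rho_t$. If $E$ is tangent at $t$, then
\[
0=\delta_EP(\rho_t)=C_0(\rho_t)\,\inner{D\phi_0}{E^*\rho_t}
+\sum_{i=1}^m\delta_EC_i(\rho_t)\,\inner{D_i\phi_0}{\rho_t}.
\]
Since $\phi_0$ is arbitrary, $D^*E^*\rho_t$ belongs to
$\mathcal W=\spn\{D_1^*\rho_t,\ldots,D_m^*\rho_t\}$. \qed

\section{Proofs: the classification on the line}\label{app:line}

\subsection*{Proof of Proposition~\ref{prop:orbit}}

Write $V=b_1$, and let $\g$ now denote the complexified algebra. We shall use
analytic coordinates $y$ which map an open interval $I$ onto the whole of $\R$. In
such a coordinate $\p$ means $d/dy$, and $\rho$ is transformed as a density. It
remains positive, analytic and integrable, and $\{E^*\rho:E\in\g\}$ remains
finite-dimensional. Call an operator \emph{constant} if it is a polynomial in $\p$,
and \emph{affine} if it lies in $\spn\{\p^2,y\p,\p\}$.

It is enough to find one such coordinate in which every $L_j$ is affine. Indeed,
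the leading coefficient of $L_0$ is $\frac12(dy/dx)^2$. If it is constant, then $y$
is an affine function of $x$, and $I=\R$.

\paragraph{Step 1: the effect of a constant operator.}
\emph{Suppose that $\g$ contains a constant operator $w(\p)$ of order at least
two. Then \textup{(a)} it contains no non-zero operator $e^{\lambda y}p(\p)$ with
$\lambda\ne0$, and \textup{(b)} every $E=\alpha\p^2+\beta\p\in\g$ with polynomial
coefficients is affine.}

If $p\ne0$ and $(e^{\lambda y}p(\p))^*\rho=p(-\p)(e^{\lambda y}\rho)$ vanishes,
then $\rho$ is an exponential polynomial. No non-zero exponential polynomial is
integrable on $\R$. Hence, for each $\lambda\in\mathbb C$, the operators
$e^{\lambda y}p(\p)$ in $\g$ form a finite-dimensional space, and so have bounded
order. Now
\[
[w(\p),e^{\lambda y}p(\p)]=e^{\lambda y}\bigl(w(\p+\lambda)-w(\p)\bigr)p(\p).
\]
For $\lambda\ne0$ this raises the order, and iteration proves (a).

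For (b), suppose that $E$ is not affine, and let $i\ge1$ be its degree in $y$.
Write $E=y^iq(\p)$ plus terms of lower degree in $y$. Then $\deg q\ge1$, and
$\deg q=2$ if $i=1$. Bracketing $i-1$ times with $w(\p)$ gives an element
$F=y\,u(\p)+v(\p)$ of $\g$ with $u=i!\,(w')^{i-1}q$, so that $\deg u\ge2$. Since
$[p(\p),F]=p'(\p)u(\p)$, repeated brackets of $w(\p)$ with $F$ give constant
operators of unbounded order. This is a contradiction.

\paragraph{Step 2: exponential polynomials.}
Let $I$ be a component of $\{V\ne0\}$ and let $y=\int dx/V$. Since $V$ is
Lipschitz, $y$ maps $I$ onto $\R$. In this coordinate $L_1=\p$, and $\ad\p$
differentiates the coefficients of an operator. Write $L_j=\alpha\p^2+\beta\p$,
$\gamma=\alpha'-\beta$ and $s=\rho'/\rho$. Then
\[
\bigl((\ad\p)^kL_j\bigr)^*\rho=(\rho\,w_k)',\qquad
w_k=\alpha^{(k)}s+\gamma^{(k)} .
\]
The $w_k$ therefore span a finite-dimensional space, and so do the functions
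$w_k'-w_{k+1}=\alpha^{(k)}s'$. The analytic function $s'$ is not identically zero,
because $\rho$ is integrable. Thus the derivatives of $\alpha$ span a
finite-dimensional space, and then so do those of $\gamma$. It follows that
$\alpha$ and $\beta$ are exponential polynomials. Equivalently, some non-zero
polynomial in $\ad L_1$ annihilates $L_j$ on $I$.

\paragraph{Step 3: the case in which $V$ has a simple zero.}
Let $V(x_0)=0$ and $V'(x_0)=\lambda\ne0$. Let $I$ be the largest open interval
about $x_0$ containing no other zero, and put
\[
y=(x-x_0)\exp\int_{x_0}^x\Bigl(\frac{\lambda}{V(\xi)}-\frac1{\xi-x_0}\Bigr)d\xi .
\]
This is an analytic coordinate in which $L_1=\lambda y\p$. It maps $I$ onto $\R$,
because $\int dx/|V|$ diverges at both ends of $I$. By Step~2 and analytic
continuation, a non-zero polynomial in $\ad(y\p)$ annihilates $L_j$ on $I$. As
$\ad(y\p)$ multiplies $y^m\p^l$ by $m-l$, the Taylor series of the coefficients of
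$L_j$ at $y=0$ are finite. The coefficients are therefore polynomials. The
eigencomponents of $L_0$ under $\ad(y\p)$ lie in $\g$, and the one with eigenvalue
$-2$ is a positive multiple of $\p^2$. By Step~1(b) every $L_j$ is affine.

\paragraph{Step 4: growth when $V$ has no simple zero.}
Return to the coordinate of Step~2. The leading coefficient of $L_0$ is the
positive exponential polynomial $\alpha=1/(2V^2)$, and
\begin{equation}\label{eq:logder}
\frac{d}{dy}\log\alpha=-2\,\frac{dV}{dx}
\end{equation}
is bounded. Let $\sigma$ be the largest real part of an exponent of $\alpha$. As
$y\to+\infty$ we have $\alpha=y^me^{\sigma y}(q(y)+o(1))$, where $m\ge0$ and $q$ is
a non-zero real trigonometric polynomial. By almost periodicity $q\ge0$, and $q$ is
bounded away from zero on a relatively dense set. With the bound on
\eqref{eq:logder}, this gives $\alpha\asymp y^me^{\sigma y}$.

Suppose that $\sigma>0$. Then $\int^{\infty}|V|\,dy<\infty$, so this end of $I$ is
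a finite point, and hence a zero of $V$. That zero is not simple, so
\eqref{eq:logder} tends to zero there, which contradicts $\sigma>0$. The same
argument at $-\infty$ shows that no exponent has negative real part. All the
exponents of $\alpha$ are therefore purely imaginary, and $\alpha$ is bounded below
and of polynomial growth. Moreover $q$ has positive mean, so the component of
$\alpha$ with exponent zero does not vanish.

It follows that $V$ is bounded on $I$ and that $x=O(1+|y|)$. The coefficients of
$L_j$ in the coordinate $y$ are $a_j\alpha$ and $b_j/V-a_j\alpha\,dV/dx$. They have
polynomial growth, so their exponents are purely imaginary as well.

\paragraph{Step 5: conclusion when $V$ has no simple zero.}
Polynomials in $\ad\p$ extract from $L_j$ the component belonging to each exponent,
and lower its degree in $y$. Suppose that some $L_j$ is not affine. We obtain in
this way an element $E\in\g$ of one of the following two forms:
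\begin{align}
E&=e^{\lambda y}p(\p), &&\lambda\in i\R\setminus\{0\},\quad
p\text{ monic of degree $1$ or $2$},\quad p(0)=0;\label{eq:form1}\\
E&=e_1\,y\p^2+e_2\,y^2\p+R, &&(e_1,e_2)\ne0,\quad R\text{ affine}.\label{eq:form2}
\end{align}
By Step~1, $\g$ then contains no constant operator of order at least two. We shall
contradict this.

Differentiating the component of $L_0$ with exponent zero gives
$H=\p^2+c(y)\p\in\g$, with $c$ a polynomial. We have $y\p\notin\g$, since otherwise
$\ad(y\p)$ would separate $\p^2$ from $H$. Hence $\deg c\le1$, for further
differentiation would otherwise give $y\p$ modulo $\p$. Subtracting a multiple of
$\p$, we may take $H=\p^2+\kappa y\p$, and necessarily $\kappa\ne0$. Because
$y\p\notin\g$,
\begin{equation}\label{eq:ratio}
c_1\p^2+c_2\,y\p+c_3\p\in\g\quad\Longrightarrow\quad c_2=\kappa c_1 .
\end{equation}

In case \eqref{eq:form1} the conjugate $\bar E=e^{-\lambda y}\bar p(\p)$ is also in
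$\g$. If $\deg p=2$, then
\[
[\bar E,E]=\bar p(\p+\lambda)\,p(\p)-p(\p-\lambda)\,\bar p(\p)
\]
is constant with leading term $4\lambda\p^3$, a contradiction. If
$E=e^{\lambda y}\p$, then
\[
[H,E]=e^{\lambda y}\bigl(2\lambda\p^2+(\lambda^2-\kappa+\kappa\lambda y)\p\bigr),
\qquad
[\bar E,[H,E]]=6\lambda^2\p^2+2\kappa\lambda^2y\p-\kappa\lambda\p,
\]
which contradicts \eqref{eq:ratio}.

In case \eqref{eq:form2}, apply \eqref{eq:ratio} to $[\p,E]$ to get
$2e_2=\kappa e_1$. We may thus take $E=E_0+R$ with
$E_0=y\p^2+\frac\kappa2y^2\p$. Direct calculation gives
$[H,E_0]=2\p^3+\kappa E_0+\kappa\p$, and $[H,R]$ is affine. Hence
$[H,E]-\kappa E$ is $2\p^3$ plus an affine operator. Subtracting a multiple of $H$
leaves a constant operator of order three, again a contradiction. Every $L_j$ is
therefore affine. \qed

\subsection*{Proof of Theorem~\ref{thm:line}}

(i) Suppose that the model is not identified, and take $t$ and
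$D=\alpha\p^2+\beta\p$ from Proposition~\ref{prop:rival}. If $D^*g=0$, then
$(\alpha g)'-\beta g$ is constant. On an interval where $\alpha\ne0$ this is a
first-order linear equation for $\alpha g$ with one free constant. If
$\alpha\equiv0$, it determines $g$ up to a factor on an interval where
$\beta\ne0$. In either case the analytic solutions on $\R$ form a space of
dimension at most two. By Lemma~\ref{lem:tangent}, $D^*$ maps the analytic
functions $E^*\rho_t$, $E\in\g$, into $\mathcal W$. They therefore span a
finite-dimensional space, and the model is affine by
Proposition~\ref{prop:orbit}.

(ii) In an affine model $X_t$ is a non-zero multiple of $X_0$ plus an independent
Gaussian variable, which is non-degenerate for $t>0$. Hence $\mu_t=N(m_t,v_t)$ with
$v_t$ bounded below on $J$, and \eqref{eq:gauss} is a rival.

(iii) Write $\cL'_t-\cL_t=\alpha(x)\p^2+\beta_t(x)\p$. In \eqref{eq:null} the
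derivative $\phi'$ is an arbitrary test function, so
$(\alpha\rho_t)'=\beta_t\rho_t$. If $\alpha\equiv0$, then $\beta_t=0$ and we are
done. Otherwise $\alpha$ is $C^1$, and on an interval where $\alpha\ne0$ the score
$s_t=\rho_t'/\rho_t$ equals $(\beta_t-\alpha')/\alpha$. By analyticity, the span
$\mathcal S$ of the $s_t$, for $t$ interior to $J$, is then a finite-dimensional
space of functions on $\R$.

Choose points $x_i$ and functions $e_i\in\mathcal S$ such that
$s=\sum_is(x_i)e_i$ for all $s\in\mathcal S$. For each $x$, clearing denominators
in $s_t(x)=\sum_is_t(x_i)e_i(x)$ gives an element of $\mathcal A$ which vanishes
along the flow. Lemma~\ref{lem:tangent} therefore yields
$(E^*\rho_t/\rho_t)'\in\mathcal S$ for every $E\in\g$. Since $b_0$ and $b_1$ are
affine, the choices $E=L_1$ and $E=L_0$ give
\begin{equation}\label{eq:score}
(b_1s_t)'\in\mathcal S,\qquad
\tfrac12s_t''+s_ts_t'-(b_0s_t)'\in\mathcal S .
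\end{equation}
By the first relation $\mathcal S$ is invariant under $s\mapsto(b_1s)'$. If $b_1$ is
constant, $\mathcal S$ consists of exponential polynomials. If not, it consists of
polynomials, by the argument with Taylor series in Step~3.

Let $\lambda$ be an exponent of greatest modulus in $\mathcal S$, and choose $t$
such that it occurs in $s_t$. If $\lambda\ne0$, then $2\lambda$ occurs in
$s_ts_t'$. It occurs neither in the other terms of \eqref{eq:score} nor in
$\mathcal S$, which is impossible. So $\mathcal S$ consists of polynomials. If their
greatest degree is $k$, the second relation gives $2k-1\le k$, whence $k\le1$. Thus
$\rho_t$ is Gaussian. By the representation of $X_t$ in (ii), the characteristic
function of $\mu_0$ is the exponential of a quadratic. Hence $\mu_0$ is Gaussian or
a point mass, contrary to hypothesis. \qed

\section{Proofs: several dimensions}\label{app:dim}

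\paragraph{Proof of Theorem~\ref{thm:bracket}.}
We prove a little more: \emph{the model is identified whenever, for each $t$, the
operators tangent at $t$ satisfy \textup{(H)} at a dense set of points.} The
theorem then follows from Lemma~\ref{lem:tangent}.

Suppose not, and take $t$ and $D$ from Proposition~\ref{prop:rival}. If
$\alpha\not\equiv0$, choose a point $x$ of the dense set with $\alpha(x)\ne0$, and
put $p(\xi)=\xi^\top\alpha(x)\xi$ and $\nu=2$. Otherwise choose such a point with
$\beta(x)\ne0$, and put $p(\xi)=\beta(x)\cdot\xi$ and $\nu=1$. Translate $x$ to the
origin. Take $v$ with $p(v)\ne0$ and let $g_k(h)=(v\cdot h)^k$ for $k\ge2$, so that
$p(\p)g_k\ne0$.

Since $\rho_t>0$, integration in one variable gives a smooth field $U_k$ with
$-\operatorname{div}(\rho_tU_k)=g_k$. By \textup{(H)} there is a tangent operator
$E_k$ with $E_k^*\rho_t=g_k+O(|h|^{k+1})$. Any non-trivial linear combination $g$
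of the $E_k^*\rho_t$ has the form $c\,g_k+O(|h|^{k+1})$ with $c\ne0$, where $k$ is
the least index present. For $\phi\in C_c^\infty$ and
$\phi_\epsilon(h)=\phi(h/\epsilon)$, continuity of the coefficients gives
\[
\epsilon^{\nu-n-k}\int g\,D\phi_\epsilon\,dh\ \longrightarrow\
c\int g_k\,p(\p)\phi\,dh\qquad(\epsilon\downarrow0).
\]
The limit is non-zero for a suitable $\phi$, so $D^*g\ne0$. The distributions
$D^*E_k^*\rho_t$ are therefore linearly independent, and cannot all lie in
$\mathcal W$. \qed

\paragraph{Proof of Theorem~\ref{thm:generic}.}
We identify a vector field with its first-order operator. In case (i) the operators
$E_m=(\ad V)^mL_j$, $m\ge1$, are tangent by Lemma~\ref{lem:tangent}.

In case (ii) consider the algebra $\mathcal A[z]$ of polynomials in $z$ over
$\mathcal A$. Let $\p_v$ denote differentiation in $z$ in the direction $v$, and
put $\mathcal X=\p_{Az}+\delta_{L_0+V_z}$. Along $(z_t,\rho_t)$ we have
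\[
\frac{d}{dt}P=\mathcal XP+u\,\p_BP\qquad(P\in\mathcal A[z]).
\]
In particular every $P$ is $C^1$ along the flow. If $P$ vanishes on an interval, so
does $\p_BP$, for otherwise $u=-\mathcal XP/\p_BP$ would be $C^1$ on a subinterval.
Then $\mathcal XP$ vanishes too. The polynomials which vanish on an interval are
thus preserved by the Lie algebra generated by $\p_B$ and $\mathcal X$.

We have $[\p_v,\mathcal X]=\p_{Av}+\delta_{V_v}$. Let $V=V_{A^lB}$ be the first
non-zero field of the sequence, and put $w=A^{l+1}B$. That Lie algebra then
contains $\mathcal Y=\p_w+\delta_V$. By induction on $m\ge1$, the derivation
$(\ad\mathcal Y)^m\mathcal X$ acts on $\mathcal A$ as $\delta_{E_m(z)}$, where
\[
E_m(z)=(\ad V)^m(L_0+V_z)+m\,(\ad V)^{m-1}V_w .
\]
So $E_m(z_t)$ is tangent at $t$.

Put $j=0$ in case (ii), and $d=0$ in case (i). Fix an integer $k$ and a point $x$
with $V(x)\ne0$. Use coordinates near $x$ in which $V=\p_1$, and let $\alpha$ and
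$\beta$ be the second- and first-order coefficients of $L_j$ in them. Those of
$E_m(z)$ are $\p_1^m\alpha$ and $\p_1^m\beta+R_m(z)$. Here $R_m$ is affine in $z$,
and neither $\alpha$ nor $R_m$ depends upon $b_j$.

Let $m_i=i(k+1)$ for $i=1,\ldots,N$. Let $K$ be the space of those $c\in\R^N$ for
which $\sum_ic_i\p_1^{m_i}\alpha$ has zero $k$-jet at $x$. Its codimension is
bounded independently of $N$. Let $\mathcal J$ be the space of $k$-jets of vector
fields at $x$. The $k$-jet of the first-order coefficient of $\sum_ic_iE_{m_i}(z)$
defines a linear map
\[
\Theta(b_j)+\Psi(z):K\to\mathcal J,
\]
with $\Theta$ and $\Psi$ affine. The $k$-jets of the $\p_1^{m_i}\beta$ involve
disjoint sets of derivatives of $\beta$, so $\Theta$ is onto
$\operatorname{Hom}(K,\mathcal J)$.

The maps $K\to\mathcal J$ which are not surjective form an algebraic set of
codimension $\dim K-\dim\mathcal J+1$. For large $N$ this exceeds $d$. The union of
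its translates by $-\Psi(z)$, $z\in\R^d$, is then semialgebraic of positive
codimension, and so is nowhere dense. Consequently, for an open dense set of $b_j$,
the map $\Theta(b_j)+\Psi(z)$ is surjective for every $z$.

Intersect these sets over all $k$ and over a countable dense set of points $x$ with
$V(x)\ne0$. For $b_j$ in the resulting residual set, $\spn\{E_m(z):m\ge1\}$
satisfies \textup{(H)} at all those points, for every $z$. The statement proved for
Theorem~\ref{thm:bracket} now applies. \qed

\paragraph{Proof of Corollary~\ref{cor:network}.}
Let $\Lambda_j$ be the $j$th column of $\Lambda$. For $m\ge2$,
\[
(\ad L_1)^mL_0=\sum_jv_j^m\tanh^{(m)}(x_j)\,\Lambda_j\cdot\nabla .
\]
Take $x$ with the ratios $x_j/v_j$ distinct; such points are dense. Let $h$ be the
displacement from $x$. The $k$-jets of these fields lie in
$\spn\{h_j^i\Lambda_j:i\le k,\ j\le n\}$, and we claim that they span it. A linear
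functional which annihilates them gives polynomials $P_j$ such that
$\sum_j(P_j(\p)\tanh)(x_j+v_js)$ is affine in $s$. If $P_j\ne0$, the $j$th term has
poles, all on the line $\operatorname{Re}s=-x_j/v_j$. These lines are distinct, so
every $P_j$ is zero, which proves the claim.

The polynomial fields which are matched to every order at $x$ by first-order
elements of $\g$ form a Lie algebra $\mathfrak f$. We have shown that it contains
every $h_j^i\Lambda_j$. Its linear fields include the matrices
$N_j=\Lambda_je_j^\top$. With the idempotent $\Pi=N_j/\Lambda_{jj}$,
\[
[\Pi,N_l]+[\Pi,[\Pi,N_l]]=2\Pi N_l-2\Pi N_l\Pi .
\]
Here $\Pi N_l=(\Lambda_{jl}/\Lambda_{jj})\Lambda_je_l^\top$, and $\Pi N_l\Pi$ is a
multiple of $N_j$. So $\mathfrak f$ contains every $\Lambda_je_l^\top$, and hence
all linear fields.

For $i\ge2$ the homogeneous fields of degree $i$ are the sum of two non-isomorphic
irreducible $\mathfrak{gl}_n$-modules: the divergence-free fields, and the
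polynomial multiples of the Euler field $h\cdot\nabla$. This classical
decomposition is used in a similar way by \citet{Cuchiero2020}. The field
$h_1^i\Lambda_1$ lies in neither summand, so it generates both. Thus $\mathfrak f$
contains all polynomial fields, and \textup{(H)} holds at $x$. \qed

\paragraph{Proof of Theorem~\ref{thm:affine}.}
If the model is affine and $\mu_0$ is Gaussian, then $\mu_t=N(m_t,\Sigma_t)$.
Adding $\nabla\cdot\nabla-\Sigma_t^{-1}(x-m_t)\cdot\nabla$ to $\cL_t$ gives a
rival.

Suppose now that the model is not affine. Let $\bar\g$ consist of the limits of
sequences in $\g$ of bounded order, the coefficients converging in
$C^\infty(\R^n)$. It is a Lie algebra. Its elements are tangent at every $t$,
because $\delta_EP(\rho_t)$ is continuous under such limits.

Fix $x_0$ and $j$, write $L_j=\sum_\gamma c_\gamma\p^\gamma$, and put
\[
L_j(s)=\sum_\gamma e^{-s|\gamma|}\,c_\gamma\bigl(x_0+e^s(x-x_0)\bigr)\,\p^\gamma .
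\]
Its derivatives at $s=0$ are the iterated brackets of $(x-x_0)\cdot\nabla$ with
$L_j$, and so lie in $\g$. A continuous linear functional of $L_j(s)$ is
real-analytic in $s$. By the Hahn--Banach theorem, $L_j(s)$ lies for every $s$ in
the closure of the elements of $\g$ of order at most two. As $s\to-\infty$,
Taylor's formula expands $L_j(s)$ in powers $e^{ks}$, $k\ge-2$. By induction on
$k$, each coefficient of this expansion lies in the same closure.

The coefficient with $k=-2$ is $\frac12a_j(x_0):\nabla^2$, which is non-zero for
some $j$. The linear fields act irreducibly on the homogeneous constant-coefficient
operators of each order. So $\bar\g$ contains all those of order two.

Next, $\bar\g$ contains an operator $F=\sum_ix_i\,q_i(\p)$, where the $q_i$ are
quadratic forms, not all zero. If some $a_j$ is not constant, take the coefficient
with $k=-1$ at a point where $\nabla a_j\ne0$, and subtract constant-coefficient
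terms. Otherwise some $b_j$ is not affine. At a suitable point the coefficient with
$k=1$ is then a non-zero quadratic vector field $U$. Modulo constant-coefficient
terms, $[(v\cdot\nabla)^2,U\cdot\nabla]$ has the required form whenever
$\p_vU\ne0$.

For a homogeneous polynomial $w$ of degree $m$ we have
$[w(\p),F]=\sum_i(\p_iw)(\p)\,q_i(\p)$. This is homogeneous of order $m+1$, and it
is non-zero for $w=\xi_i^m$ if $q_i\ne0$. By irreducibility and induction,
$\p^\gamma\in\bar\g$ for every $\gamma\ne0$.

If the model were not identified, Proposition~\ref{prop:rival} would give
$D^*\p^\gamma\rho_t\in\mathcal W$ for every $\gamma$. Let $\phi\in C_c^\infty$ be
annihilated by $\mathcal W$, and put $h=D\phi$. The analytic function
$y\mapsto\int h(x)\rho_t(x+y)\,dx$ has zero Taylor series at the origin, so it
vanishes. The Fourier transform of $\rho_t$ is non-zero near the origin, and that
of $h$ is entire. Hence $h=0$. Thus $D$ vanishes on a subspace of $C_c^\infty$ of
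finite codimension. But a non-zero differential operator has infinite rank, as is
seen from test functions with disjoint supports. \qed

\section{Proofs: the two corollaries of Section~\ref{sec:cons}}

\paragraph{Proof of Corollary~\ref{cor:transfer}.}
The two drifts agree on $J$. Stack the two systems as
$\dot{\tilde z}=\tilde A\tilde z+\tilde Bu$. Any component of
$V_{z_t}(x)-V'_{z'_t}(x)$ is a scalar output $C\tilde z_t$, and it is constant on
$J$. If $C\tilde A^k\tilde B$ were its first non-zero Markov parameter, then
differentiating $k+1$ times would give
$C\tilde A^{k+1}\tilde z+C\tilde A^k\tilde B\,u=0$. This would make $u$ of class
$C^1$. All the Markov parameters therefore vanish, and the transfer functions
agree. \qed

\paragraph{Proof of Corollary~\ref{cor:consistent}.}
For fixed $l$ and $\cL'$, the inner sum in $Q$ differs by $O_p(M^{-1/2})$ from a
Riemann sum for $\int_J\mu_t(\p_t\psi_l+\cL'_t\psi_l)\,dt$. It is Lipschitz in the
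coefficients of $\cL'$, for the supremum norm on a fixed compact set, with a
constant which does not depend upon the data or upon $\Delta\le1$. Since
$\mathcal C$ is compact, $Q$ converges in probability, uniformly on $\mathcal C$, to
a continuous function $Q_\infty$. The zeros of $Q_\infty$ are the rivals in
$\mathcal C$, so $\cL$ is the only zero. By compactness $Q_\infty$ is bounded away
from zero outside each neighbourhood of $\cL$, and the claim follows. \qed

\end{document}
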